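# SHARP EFFICIENCY BOUNDS FOR CROSS-VALIDATED SPLINE ESTIMATORS IN A PARTIALLY LINEAR MODEL WITH DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

Chen and Shiau proved that, for independent errors, generalized cross validation (GCV) over a restricted range yields efficient two-stage and partial regression estimators in a partially linear model. We study how far this extends when the errors are dependent and the search may reach interpolation.

Suppose that the covariates are an unpenalized polynomial trend plus i.i.d. noise independent of the errors, and that the nonparametric component is bounded. Suppose that the errors are an arbitrarily dependent sequence with uniformly integrable squares plus independent normal white noise. We show that GCV then minimizes the asymptotic variance of the *partial spline* estimator. Unless the minimum is at interpolation, this variance is a lower bound for the partial regression estimator. For cubic splines on equally spaced points, the sharp upper bound on the variance ratio is $(128+168\sqrt3)/291=1.4398\ldots$.

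For stationary normal errors and equal spacing, the partial spline estimator attains a minimax bound over classes of spectra defined by the GCV function, while the two-stage estimator can be inconsistent. An example shows that the normal limit can fail without the white noise component.

*AMS subject classifications.* Primary 62G08; secondary 62G20, 62M10.

*Key words and phrases.* Partial splines, partial regression, two-stage smoothing, generalized cross validation, correlated errors, minimax lower bound.

## 1. Introduction

This paper concerns the limits of the efficiency theorems of Chen and Shiau (1994) for the model

$$y_i=\mathbf x_i^T\beta+g(t_i)+e_i,\qquad x_{ir}=h_r(t_i)+z_{ir},\qquad 1\le i\le n,\quad 1\le r\le d. \tag{1}$$

Here $t_i\in[0,1]$, and the vectors $(z_{i1},\dots,z_{id})$ are i.i.d. with mean zero and covariance $\Sigma$. Write $X=(x_{ir})$ and $Z=(z_{ir})$, and let $\mathbf y,\mathbf e,\mathbf g,\mathbf h_r$ be the corresponding $n$-vectors. Let $S_\lambda$ be the matrix of the smoothing spline, which minimizes $n^{-1}\sum(y_i-s(t_i))^2+\lambda\int(s^{(m)})^2$ over the Sobolev space $W_2^m$. Three estimators will be compared.

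(i) The *partial spline estimator* [Green, Jennison and Seheult (1985); Engle, Granger, Rice and Weiss (1986)] is
$$(X^T(I-S_\lambda)X)^{-1}X^T(I-S_\lambda)\mathbf y.$$

(ii) The *partial regression estimator* [Denby (1986); Speckman (1988)] is
$$(X^T(I-S_\lambda)^2X)^{-1}X^T(I-S_\lambda)^2\mathbf y.$$

(iii) The *two-stage estimator* [Chen and Shiau (1991)], with one smoothing parameter, is
$$(X^T(I-S_\lambda)^3X)^{-1}X^T(I-S_\lambda)^2\mathbf y.$$

For i.i.d. errors the theory favors (ii) and (iii). Rice (1986) found that (i) is too biased at the usual amount of smoothing, although Heckman (1986) showed that the difficulty is absent for constant $h_r$. Chen and Shiau (1994) minimized GCV over an interval $[\lambda_1,\lambda_2]$ on which $\operatorname{tr}S_\lambda=o(n^{1/5})$. They obtained the limit $N(0,\sigma^2\Sigma^{-1})$ for (ii) and (iii), and for (i) when the $h_r$ are polynomials of degree less than $m$.

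Under positive correlation, cross validation is known to undersmooth severely. See Diggle and Hutchinson (1989), Hart (1991) and Opsomer, Wang and Yang (2001). The usual response is to correct the criterion. Aneiros-Pérez and Quintela-del-Río (2001) did so for partially linear models, and Atanasov, Zavatone-Veth and Pehlevan (2024) for ridge regression. Another response is to model the dependence [Schick (1996)]. Since a poor estimate of $g$ need not give a poor estimate of $\beta$, the following question remains.

**QUESTION.** *If the errors are dependent and the lower limit $\lambda_1$ is removed, which of* (i)–(iii) *can still be tuned by uncorrected GCV, and how much does each lose?*

Theorems 1 and 2 treat polynomial $h_r$ and arbitrarily dependent errors that contain some normal white noise. The minimum of the GCV function, multiplied by $\Sigma^{-1}/n$, is the asymptotic variance of (i). No fixed smoothing parameter and no restricted search does better. Unless the minimum is at interpolation, (ii) is asymptotically (i) plus independent noise.

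Theorem 3 treats stationary normal errors, equal spacing and arbitrary $g,h_r\in W_2^m$. For cubic splines and an autoregression with coefficient above $3/13$, it reverses the familiar ranking. Rice's bias disappears from (i), estimator (ii) has strictly larger variance, and (iii) is inconsistent for an explicit range of $\beta$. Theorem 4 gives a minimax bound for all estimators and the exact worst-case loss of (ii). Theorem 5 shows that the white noise assumption cannot simply be deleted.

The closest earlier idea comes from randomized experiments. There the prediction error of a regression adjustment governs the variance of a treatment effect estimator [Rubin and van der Laan (2008); Wager, Du, Taylor and Tibshirani (2016); Wu and Gagnon-Bartsch (2018)]. In our setting no observation is held out, the degrees of freedom may be a positive fraction of $n$, and the tuning uses the same dependent data. Cattaneo, Jansson and Newey (2018) allowed that many degrees of freedom for series estimators, with independent observations and a deterministic number of terms. Stein (1990) studied GCV under a stochastic process model, for estimating the parameters of the process. We know of no earlier version of the comparisons below.

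## 2. Data-driven methods and main results

The matrices $S_\lambda$ have common orthonormal eigenvectors and eigenvalues $(1+\lambda\lambda_{jn})^{-1}$, where $0=\lambda_{1n}=\dots=\lambda_{mn}<\lambda_{m+1,n}\le\dots\le\lambda_{nn}$ [Demmler and Reinsch (1975)]. Put

$$\kappa_j=\frac{\lambda_{jn}}{\lambda_{nn}},\qquad u=\frac1{1+\lambda\lambda_{nn}},\qquad D_u=\frac{I-S_\lambda}{1-u},\qquad \tau_l(u)=\frac{\operatorname{tr}D_u^l}{n}.$$

The eigenvalues of $D_u$ are $q_u(\kappa_j)$, where

$$q_u(\kappa)=\frac{\kappa}{\kappa+u(1-\kappa)},\qquad q_0(0)=0.$$

Thus $D_u$ is defined and continuous on $0\le u\le1$. The value $u=0$ is polynomial regression, and $u=1$ is the interpolation limit. We omit $u$ when convenient.

The estimators (i)–(iii) become
$$\begin{aligned}
\hat\beta_u&=(X^TDX)^{-1}X^TD\mathbf y,\\
\hat\beta_{1u}&=(X^TD^2X)^{-1}X^TD^2\mathbf y,\\
\hat\beta_{0u}&=b_u/(1-u),\qquad b_u=(X^TD^3X)^{-1}X^TD^2\mathbf y.
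\end{aligned}$$
We set $\|\hat\beta_{0u}\|=\infty$ if $u=1$ and $b_u\ne0$.

The GCV function of a hat matrix $A$ is $n^{-1}\|(I-A)\mathbf y\|^2/[n^{-1}\operatorname{tr}(I-A)]^2$. For the three hat matrices of Chen and Shiau (1994), the factor $1-u$ cancels and leaves

$$V(u)=\frac{\|D(\mathbf y-X\hat\beta_u)\|^2}{n(\tau_1-k_1/n)^2},\quad
V_1(u)=\frac{\|D(\mathbf y-X\hat\beta_{1u})\|^2}{n(\tau_1-k_2/n)^2},\quad
V_0(u)=\frac{\|D(\mathbf y-DXb_u)\|^2}{n(\tau_1-k_3/n)^2}, \tag{2}$$

where $k_l=\operatorname{tr}[(X^TD^lX)^{-1}X^TD^{l+1}X]\in[0,d]$.

Let $\Lambda_n\subset[0,1]$ be a nonrandom, nonempty closed set. Let $\hat u,\hat u_1,\hat u_0$ be measurable minimizers of $V,V_1,V_0$ over $\Lambda_n$, and call the resulting estimators $\hat\beta,\hat\beta_1,\hat\beta_0$. The inverses above will exist on $\Lambda_n$ with probability tending to one. When they do not, the estimators may be defined arbitrarily.

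Set $\mathbf w=\mathbf g+\mathbf e$. We use the following conditions.

**(B1)** The rows of $Z$ are i.i.d. from a fixed law with mean zero, positive definite covariance $\Sigma$ and finite fourth moments. The matrix $Z$ is independent of $\mathbf w$.

**(B2)** $m\ge2$, and $(2i-1)/2n=\int_0^{t_i}p$ for a density $p$ bounded away from zero and infinity.

**(B3)** $\mathbf w=\mathbf w'+\sigma_0\boldsymbol\eta$, where $\sigma_0>0$ is fixed, $\boldsymbol\eta\sim N(0,I_n)$ is independent of $\mathbf w'$, and $\|\mathbf w'\|^2=O_p(n)$. Either $\|\mathbf w'\|_\infty=o_p(n^{1/2})$ or $Z$ is normal.

**(B4)** $\sup_{u\in\Lambda_n}\mathbf h_r^TD_u\mathbf h_r\to0$ for each $r$.

The size conditions in (B3) hold whenever the squared entries of $\mathbf w'$ are uniformly integrable. No smoothness, stationarity or mixing is required. Condition (B4) holds for every $\Lambda_n$ if the $h_r$ are polynomials of degree less than $m$, as in an experiment with i.i.d. treatment assignments.

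Define
$$\mathbf a_l(u)=\frac{D_u^l\mathbf w}{n^{1/2}\tau_l(u)}\quad(l=1,2),\qquad U_n(u)=\|\mathbf a_1(u)\|^2.$$
Then $U_n$ is the GCV function of the ordinary smoothing spline applied to $\mathbf w$. Let $u^*$ be its smallest minimizer on $\Lambda_n$, and put
$$v_n=U_n(u^*),\qquad \rho_n=\|\mathbf a_2(u^*)\|^2/v_n.$$

**THEOREM 1.** *Under* (B1)–(B4), *$V(\hat u)/v_n\to1$ in probability, and both*
$$(n/v_n)^{1/2}(\hat\beta-\beta)\qquad\text{and}\qquad \bigl(n/(\rho_nv_n)\bigr)^{1/2}(\hat\beta_1-\beta)$$
*converge in distribution to $N(0,\Sigma^{-1})$.*

The set $\Lambda_n$ may be a single point, and enlarging it can only decrease $v_n$. For polynomial $h_r$ of degree less than $m$, unrestricted GCV is therefore at least as good for (i) as any deterministic smoothing parameter or restricted search.

**THEOREM 2.** *Assume* (B1)–(B4), *with $\Lambda_n=[\delta,1]$ and $0\le\delta<1$. On the event that $u^*=0$ or $\delta<u^*<1$,*

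$$1\le\rho_n\le\tau_1(u^*)/\tau_2(u^*). \tag{3}$$

*On the same event, the conditional law of $n^{1/2}(\hat\beta-\beta,\ \hat\beta_1-\hat\beta)$ given $\mathbf w$ is at bounded Lipschitz distance $o_p(1)$ from*
$$N(0,v_n\Sigma^{-1})\otimes N\bigl(0,(\rho_n-1)v_n\Sigma^{-1}\bigr).$$
*The upper bound in* (3) *also holds when $u^*=1$.*

We next specialize to stationary errors. Write $\langle F\rangle=\pi^{-1}\int_0^\pi F(\omega)\,d\omega$.

**(B5)** $p\equiv1$, and $(e_i)$ is a stationary normal sequence with mean zero and lag-$k$ covariance $\langle f(\omega)\cos k\omega\rangle$, where $f$ is continuous and positive on $[0,\pi]$.

For bounded $g$, this gives (B3) with $\sigma_0^2=\min f$. Put
$$\Xi(\omega)=\sum_{k\in\mathbb Z}(\omega+2\pi k)^{-2m},\qquad \kappa(\omega)=\Xi(\pi)/\Xi(\omega).$$
Since $\Xi$ is strictly convex on $(0,2\pi)$ and symmetric about $\pi$, the function $\kappa$ increases strictly from 0 to 1 on $[0,\pi]$. Inside angle brackets, $q_u$ means $q_u(\kappa(\omega))$. Let
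$$U_f(u)=\langle q_u^2f\rangle/\langle q_u\rangle^2,\qquad v_f=\min_{0\le u\le1}U_f(u).$$
Note that $U_f(0)=\langle f\rangle$ is the error variance.

**THEOREM 3.** *Assume* (B1), (B2), (B5) *and $g,h_r\in W_2^m$. Let the search range be $0\le\lambda\le\lambda_2$, where $\lambda_2\to0$ and $n^{2m}\lambda_2\to\infty$.*

(a) *If $v_f<\langle f\rangle$, the conclusions of Theorem 1 hold, and $n^{1/2}(\hat\beta-\beta)\to N(0,v_f\Sigma^{-1})$. A sufficient condition is $f(0)>4m\langle f\rangle/(2m+1)$.*

(b) *If in addition $v_f<U_f(1)$, then $P(\rho_n>1+c)\to1$ for some $c>0$. The additional condition holds if $\kappa f$ is nondecreasing.*

(c) *If $\beta\ne0$ and*
$$f(0)>\frac{4m}{2m+1}\langle f\rangle+\frac{2m-1}{24m^2}\beta^T\Sigma\beta, \tag{4}$$
*then $P(\|\hat\beta_0\|>(1+c)\|\beta\|)\to1$ for some $c>0$.*

**EXAMPLE.** For cubic splines ($m=2$),
$$\kappa(\omega)=\frac{(1-\cos\omega)^2}{4(2+\cos\omega)}. \tag{5}$$
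Take the autoregressive spectrum $f=\sigma^2(1-\alpha^2)/(1+\alpha^2-2\alpha\cos\omega)$ with $3/13<\alpha<1$. Then $f(0)>8\sigma^2/5$. Both $\kappa/(1-\cos\omega)$ and $(1-\cos\omega)f$ increase, so (a) and (b) apply. By (c), the two-stage estimator is inconsistent when
$$0<\frac{\beta^T\Sigma\beta}{\sigma^2}<32\left(\frac{1+\alpha}{1-\alpha}-\frac85\right).$$
For $\alpha=1/2$ the upper limit is $44.8$.

Retaining the lower limit $\lambda_1$ can also be costly. On Chen and Shiau's interval, $u\to0$ uniformly. For polynomial $h_r$ of degree less than $m$, Theorem 1 and (15) below then give the variance factor $\sigma^2$. In contrast, $v_f/\sigma^2\le U_f(1)/\sigma^2=O(1-\alpha)$ as $\alpha\to1$.

For $0<u_0<1$ and $v>0$, let $\mathcal C(u_0,v)$ be the class of positive continuous $f$ with $U_f(u_0)\le v$. Call a loss $\ell$ *bowl-shaped* if its sublevel sets are convex and symmetric about zero.

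**THEOREM 4.** *Assume* (B1), (B2) *and* (B5), *with $g=h_r=0$ and $\Lambda_n=[0,1]$.*

(a) *For every bounded continuous bowl-shaped $\ell$ and every sequence of estimators $\tilde\beta$, even one that knows $f$,*
$$\sup_{f\in\mathcal C(u_0,v)}\liminf_n\sup_\beta E\,\ell\bigl(n^{1/2}(\tilde\beta-\beta)\bigr)\ge E\,\ell\bigl(N(0,v\Sigma^{-1})\bigr).$$
*The estimator $\hat\beta$ attains equality for all $u_0$ and $v$ simultaneously.*

(b) *For every $\varepsilon>0$, some $f\in\mathcal C(u_0,v)$ has $v_f>v-\varepsilon$ and*
$$P\bigl(\rho_n>\langle q_{u_0}\rangle/\langle q_{u_0}^2\rangle-\varepsilon\bigr)\to1.$$

(c) *For $m=2$,*
$$\sup_{0<u<1}\frac{\langle q_u\rangle}{\langle q_u^2\rangle}=\rho^*:=\frac{128+168\sqrt3}{291}.$$

In particular, take $m=2$, $p\equiv1$ and $\Lambda_n=[0,1]$. Under (B1)–(B4), Theorem 2 and Lemma 4 give $\rho_n\le\rho^*+o(1)$, and by (b) no smaller constant will do. Part (a) is a minimax statement. At an individual spectrum, generalized least squares may improve on $\hat\beta$.

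**THEOREM 5.** *Let $m=2$, $p\equiv1$, $d=1$, $h_1=0$, $z_{i1}\sim N(0,1)$ and $\Lambda_n=[0,1]$. There are nonrandom vectors $\mathbf w$ with $\|\mathbf w\|^2=n$ for which $(n/V(\hat u))^{1/2}(\hat\beta-\beta)$ converges to a law with second moment greater than 1.*

This example satisfies every assumption of Theorem 1 except $\sigma_0>0$.

Theorem 1 rests on two propositions, proved in Section 4. The first removes $Z$ from the GCV functions. The second rules out near ties between distant values of $u$.

**PROPOSITION 1.** *Under* (B1)–(B4), *uniformly on $\Lambda_n$:*

(a) $n^{1/2}(\hat\beta_u-\beta)=\Sigma^{-1}Z^T\mathbf a_1(u)+o_p(1)$ *and* $n^{1/2}(\hat\beta_{1u}-\beta)=\Sigma^{-1}Z^T\mathbf a_2(u)+o_p(1)$;

(b) *$V-U_n$ and $V_1-U_n$ are $O_p(n^{-1})$.*

**PROPOSITION 2.** *Under* (B2) *and* (B3):

(a) *$\sigma_0^2+o_p(1)\le\|\mathbf a_l(u)\|^2=O_p(1)$ uniformly in $u$, for $l=1,2$;*

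(b) *the diameter of $\mathcal N_n=\{u\in\Lambda_n:U_n(u)\le v_n+n^{-3/4}\}$ tends to zero in probability.*

**PROOF OF THEOREM 1.** Propositions 1(b) and 2(a) give $V(\hat u)/v_n\to1$. Proposition 1(b) also places $\hat u$ and $\hat u_1$ in $\mathcal N_n$ with probability tending to one.

Let $u^-$ and $u^+$ be the least and greatest points of $\mathcal N_n$. They depend on $\mathbf w$ alone. Since $n^{-1}\|D\mathbf w\|^2=\tau_1^2U_n$, Proposition 2 and Lemma 1(a) give
$$\|D_{u^-}\mathbf w\|^2-\|D_{u^+}\mathbf w\|^2=o_p(n).$$
Apply Lemma 2(a) conditionally on $\mathbf w$, and use Lemma 1(a) for the factor $\tau_l$. This shows that $Z^T\mathbf a_l(u)$ varies by $o_p(1)$ on $[u^-,u^+]$. Hence

$$\begin{aligned}
n^{1/2}(\hat\beta-\beta)&=\Sigma^{-1}Z^T\mathbf a_1(u^*)+o_p(1),\\
n^{1/2}(\hat\beta_1-\beta)&=\Sigma^{-1}Z^T\mathbf a_2(u^*)+o_p(1).
\end{aligned} \tag{6}$$

Given $\mathbf w$, the leading terms are centered with covariance blocks $(\mathbf a_k^T\mathbf a_l)\Sigma^{-1}$. They are exactly normal if $Z$ is normal. Otherwise $\|\mathbf w\|_\infty=o_p(n^{1/2})$, and Lemma 3 gives $\|\mathbf a_l(u^*)\|_\infty=o_p(1)$. The Lindeberg–Feller theorem, applied along subsequences, then puts their joint conditional law within $o_p(1)$ of the normal law with these covariances. Proposition 2(a) permits the stated normalizations. $\square$

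## 3. Technical lemmas

Constants $c$ and $C$ are positive, do not depend on $n$ or $u$, and may change from line to line. For quasi-uniform points, such as those in (B2), $cj^{2m}\le\lambda_{jn}\le Cj^{2m}$ for $m<j\le n$ [Utreras (1988)]. Thus

$$c(j/n)^{2m}\le\kappa_j\le C(j/n)^{2m},\qquad j>m. \tag{7}$$

The function $q_u(\kappa)$ is nonincreasing in $u$. For $u>0$,

$$\kappa\le q_u(\kappa)\le\min(1,\kappa/u),\qquad u\,\partial_uq_u=-q_u(1-q_u). \tag{8}$$

The natural spline interpolant minimizes the roughness integral. So for $s\in W_2^m$, with vector of values $\mathbf s$, (8) gives

$$\mathbf s^TD_u\mathbf s\le n(\lambda+\lambda_{nn}^{-1})\int_0^1(s^{(m)})^2. \tag{9}$$

Put $\phi(u)=\tau_2(u)/\tau_1(u)^2$.

**LEMMA 1.** *Under* (B2), *for fixed $l\ge1$ and large $n$:*

(a) *$c\le\tau_l\le1$ and $|\tau_l(u)-\tau_l(u')|\le C|u-u'|^{1/2m}$.*

(b) *$\phi'>0$ on $(0,1]$. For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\phi(u')-\phi(u)\ge c_\varepsilon$ whenever $u'-u\ge\varepsilon$.*

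**PROOF.** The lower bound in (a) follows from (7) and (8). For $u<u'$ and $\kappa>0$,
$$0\le q_u(\kappa)-q_{u'}(\kappa)\le\min\{1,(u'-u)/\kappa\}.$$
Summing over $j>m$ and using (7) completes (a).

By (8),
$$u\phi'(u)=\frac{2(\tau_1\tau_3-\tau_2^2)}{\tau_1^3}=\frac{2}{n\tau_1^2}\sum_jq_u(\kappa_j)\left(q_u(\kappa_j)-\frac{\tau_2}{\tau_1}\right)^2.$$
This is positive because the positive $\kappa_j$ are not all equal. Also $\tau_2/\tau_1\ge c$. Choose $\delta$ small in terms of $\varepsilon$. For $u\ge\varepsilon/2$ and $\delta n\le j\le2\delta n$, (7) and (8) place $q_u(\kappa_j)$ between a positive constant and $c/2$. Thus $\phi'$ is bounded below on $[\varepsilon/2,1]$, which proves (b). $\square$

The next lemma uses the ordering of the smoothers, in the manner of Kneip (1994). It takes the place of Lemma 6 of Chen and Shiau (1994), whose logarithmic factor would be too large here.

**LEMMA 2.** *Assume* (B2), *and fix $l\ge1$.*

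(a) *Let $\boldsymbol\zeta$ have i.i.d. centered entries with finite fourth moment. For a fixed vector $\mathbf v$, put $F(u)=\|D_u\mathbf v\|^2$. Then*
$$E\sup_{u'\le u\le u''}|\boldsymbol\zeta^T(D_u^l-D_{u'}^l)\mathbf v|^4\le C[F(u')-F(u'')]^2.$$
*In particular, $E\sup_u|\boldsymbol\zeta^TD_u^l\mathbf v|^4\le C\|\mathbf v\|^4$.*

(b) *If the rows of $Z$ are as in* (B1), *then $n^{-1}Z^TD_u^lZ=\tau_l(u)\Sigma+o_p(1)$ uniformly in $u$.*

**PROOF.** For $0\le b\le a\le1$ we have $(a^l-b^l)^2\le l^2(a^2-b^2)$. Also $E(\boldsymbol\zeta^T\mathbf a)^4\le C\|\mathbf a\|^4$ for every fixed $\mathbf a$. Hence an increment of the process has fourth moment at most $C$ times the square of the corresponding increment of $F$.

Take nested partitions of $[u',u'']$ into $2^k$ intervals with equal increments of $F$. The largest increment at level $k$ has $L^4$ norm at most
$$C2^{k/4}2^{-k/2}[F(u')-F(u'')]^{1/2}.$$
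The paths are continuous, and are constant wherever $F$ is constant. Summation over $k$ proves (a).

For a fixed vector $\mathbf c$ and fixed $u$, the variable $n^{-1}\mathbf c^TZ^TD_u^lZ\mathbf c$ has mean $\tau_l\mathbf c^T\Sigma\mathbf c$ and variance $O(1/n)$. It is monotone in $u$, and its mean is equicontinuous by Lemma 1(a). Convergence on finite grids therefore implies uniform convergence. Polarization gives (b). $\square$

The remaining two lemmas are proved in Section 8.

**LEMMA 3.** *Assume* (B2). *For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for large $n$, all $u$, all $\mathbf v$ and $l=1,2$,*
$$\|D_u^l\mathbf v\|_\infty\le C_\varepsilon\|\mathbf v\|_\infty+\varepsilon\|\mathbf v\|.$$

**LEMMA 4.** *If $p\equiv1$, the empirical distribution of the $\kappa_j$ converges to the law of $\kappa(\omega)$ for uniform $\omega$. Moreover, $\tau_l(u)\to\langle q_u^l\rangle$ uniformly in $u$. Under* (B5),
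$$\sup_u\bigl|n^{-1}\mathbf e^TD_u^l\mathbf e-\langle q_u^lf\rangle\bigr|=o_p(1).$$

## 4. Proof for the partial spline estimate

**PROOF OF PROPOSITION 1.** Put $\gamma_n^2=\max_r\sup_{\Lambda_n}\mathbf h_r^TD\mathbf h_r$. Since $0\le D\le I$,
$$|\mathbf h_r^TD^l\mathbf v|\le\gamma_n\|\mathbf v\|,\qquad |\mathbf h_r^TD^l\mathbf h_s|\le\gamma_n^2.$$
Provided only that $\gamma_n=o(n^{1/2})$, Lemma 2 therefore gives, uniformly on $\Lambda_n$,

$$\begin{gathered}
n^{-1}X^TD^lX=\tau_l\Sigma+o_p(1),\qquad Z^TD^l\mathbf w=O_p(n^{1/2}),\\
X^TD^l\mathbf w=Z^TD^l\mathbf w+O_p(\gamma_nn^{1/2}).
\end{gathered} \tag{10}$$

The two estimation errors are $\boldsymbol\delta_l=(X^TD^lX)^{-1}X^TD^l\mathbf w$ for $l=1,2$. Under (B4), $\gamma_n\to0$. So (10) and Lemma 1(a) prove (a) and give $\boldsymbol\delta_l=O_p(n^{-1/2})$ uniformly. Consequently

$$\|D(\mathbf w-X\boldsymbol\delta_l)\|^2-\|D\mathbf w\|^2=-2\boldsymbol\delta_l^TX^TD^2\mathbf w+\boldsymbol\delta_l^TX^TD^2X\boldsymbol\delta_l=O_p(1). \tag{11}$$

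Substitute this in (2). Since $0\le k_l\le d$ and $\|D\mathbf w\|^2=O_p(n)$, part (b) follows. $\square$

**PROOF OF PROPOSITION 2.** Lemma 2, applied to $\boldsymbol\eta$ conditionally on $\mathbf w'$, gives
$$n^{-1}\|D^l\mathbf w\|^2=n^{-1}\|D^l\mathbf w'\|^2+\sigma_0^2\tau_{2l}+o_p(1)$$
uniformly in $u$. As $\tau_{2l}\ge\tau_l^2\ge c$, this proves (a).

For (b), we use the length of $\boldsymbol\eta$ to break ties. The argument is a quantitative relative of the proof that a Gaussian process has a unique maximizer [Kim and Pollard (1990)].

Write $\boldsymbol\eta=(n^{1/2}+s)\boldsymbol\xi$, where $\boldsymbol\xi=\boldsymbol\eta/\|\boldsymbol\eta\|$. The variable $s$ is $O_p(1)$ and independent of $(\boldsymbol\xi,\mathbf w')$. Its density is bounded uniformly in $n$. Let $U^0$ be the function $U_n$ computed from $\mathbf w^0=\mathbf w'+\sigma_0n^{1/2}\boldsymbol\xi$. By Lemma 2,
$$n^{-1/2}\boldsymbol\xi^TD^2\mathbf w^0=\sigma_0\tau_2+o_p(1)$$
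uniformly in $u$. Expanding $\|D(\mathbf w^0+\sigma_0s\boldsymbol\xi)\|^2$ gives, uniformly in $u$,

$$n^{1/2}U_n(u)=L(u,s)+o_p(1),\qquad L(u,s)=n^{1/2}U^0(u)+2\sigma_0^2s\phi(u). \tag{12}$$

Condition on $(\boldsymbol\xi,\mathbf w')$. The function $M(s)=\min_{u\in\Lambda_n}L(u,s)$ is concave on $\mathbb R$, with slopes in $[0,C]$. Thus, for $\delta>0$,
$$J(s)=2M(s)-M(s+\delta)-M(s-\delta)\ge0,\qquad \int_{\mathbb R}J(s)\,ds\le C\delta^2.$$

Suppose that $u,u'\in\Lambda_n$ satisfy $u'-u\ge\varepsilon$, and that both bring $L(\cdot,s)$ within $\sigma_0^2\delta c_\varepsilon/2$ of its minimum. Bound $M(s+\delta)$ by $L(u,s+\delta)$ and $M(s-\delta)$ by $L(u',s-\delta)$. Lemma 1(b) then yields $J(s)\ge\sigma_0^2\delta c_\varepsilon$. The set of such $s$ has Lebesgue measure at most $C\delta/c_\varepsilon$, and hence probability at most $C\delta/c_\varepsilon$.

By (12), all points of $\mathcal N_n$ minimize $L(\cdot,s)$ to within $o_p(1)$. Therefore
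$$\limsup_nP(\operatorname{diam}\mathcal N_n\ge\varepsilon)\le C\delta/c_\varepsilon.$$
Let $\delta\to0$. $\square$

## 5. Proof for the partial regression estimate

**PROOF OF THEOREM 2.** Differentiation by means of (8) gives

$$uU_n'(u)=\frac2{n\tau_1^2}\left(\mathbf w^TD^3\mathbf w-\frac{\tau_2}{\tau_1}\mathbf w^TD^2\mathbf w\right)=\frac{2\tau_2}{\tau_1}\,\mathbf a_1^T(\mathbf a_2-\mathbf a_1). \tag{13}$$

At an interior minimizer, $\mathbf a_2-\mathbf a_1$ is therefore orthogonal to $\mathbf a_1$. The same holds at $u^*=0$, where $D^2=D$ and $\mathbf a_2=\mathbf a_1$. In either case

$$\rho_n=1+\|\mathbf a_2(u^*)-\mathbf a_1(u^*)\|^2/v_n. \tag{14}$$

This proves the lower bound. The joint limit follows from the orthogonality and the conditional normal approximation for (6).

At an interior minimizer, or at $u^*=1$, we have $U_n'(u^*)\le0$. By (13),
$$\mathbf w^TD^4\mathbf w\le\mathbf w^TD^3\mathbf w\le(\tau_2/\tau_1)\,\mathbf w^TD^2\mathbf w.$$
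Since $\rho_n=(\tau_1/\tau_2)^2\,\mathbf w^TD^4\mathbf w/\mathbf w^TD^2\mathbf w$, the upper bound follows. At $u^*=0$ both bounds equal 1. $\square$

**REMARK.** The orthogonality is of the kind familiar from Hausman (1978). Here it does not require either estimator to be efficient. By (13), it is exactly the first-order condition for minimizing the GCV function $U_n$.

## 6. Proofs for stationary errors

**PROOF OF THEOREM 3.** The search set is an interval $[u_n,1]$ with $u_n\to0$. On it, (9) shows that $\mathbf g^TD\mathbf g$ and $\mathbf h_r^TD\mathbf h_r$ are uniformly $o(n)$. Thus (10) applies, and Lemma 4 gives

$$n^{-1}\mathbf w^TD_u^l\mathbf w=\langle q_u^lf\rangle+o_p(1) \tag{15}$$

uniformly. It follows that $\hat\beta_u-\beta$ and $\hat\beta_{1u}-\beta$ are uniformly $o_p(1)$. Hence each of $V$, $V_1$ and $U_n$ is uniformly $U_f+o_p(1)$.

Suppose that $v_f<U_f(0)$. By continuity, there is $\delta>0$ such that all minimizers of these three functions exceed $\delta$ with probability tending to one. They are then also minimizers over $[\delta,1]$. On that interval, (9) gives $\mathbf h_r^TD\mathbf h_r=O(n^{1-2m})$, so (B4) holds. Theorem 1 applies and $v_n\to v_f$ in probability. This proves the first assertion of (a).

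If also $v_f<U_f(1)$, then $\delta<u^*<1$ with probability tending to one, and (14) holds. By (15), $\|\mathbf a_2-\mathbf a_1\|^2$ converges uniformly on $[\delta,1]$ to
$$\left\langle\left(\frac{q_u^2}{\langle q_u^2\rangle}-\frac{q_u}{\langle q_u\rangle}\right)^2f\right\rangle.$$
This function is continuous and positive there, which proves the first assertion of (b).

Now suppose that $\kappa f$ is nondecreasing. It is nonconstant, so its covariance with $\kappa$ is positive under the probability density proportional to $\kappa$. That is,
$$\langle\kappa^3f\rangle\langle\kappa\rangle>\langle\kappa^2\rangle\langle\kappa^2f\rangle.$$
The calculation in (13) gives $U_f'(1)>0$, which completes (b).

For the two-stage estimator, (10) gives $b_u=(\tau_2/\tau_3)\beta+o_p(1)$ uniformly. Expanding the numerator of $V_0$ by (10) and (15), we obtain, again uniformly,
$$V_0(u)=U_f(u)+\beta^T\Sigma\beta\,\chi(u)+o_p(1),\qquad
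\chi(u)=\frac{\bigl\langle q_u^2\bigl(1-q_u\langle q_u^2\rangle/\langle q_u^3\rangle\bigr)^2\bigr\rangle}{\langle q_u\rangle^2}.$$

We examine this limit near $u=0$. Since $\kappa(\omega)\sim c\omega^{2m}$ at zero, we may rescale $\omega$ by $u^{1/2m}$ and use dominated convergence. For continuous $F$ and integers $i\ge1$, $j\ge0$, this gives
$$\langle(1-q_u)^iq_u^jF\rangle=c_mu^{1/2m}\left[\mathrm B\left(i-\tfrac1{2m},\,j+\tfrac1{2m}\right)F(0)+o(1)\right].$$
Here $\mathrm B$ is the beta function and $c_m>0$ depends only on $m$.

Put $\epsilon_u=\langle1-q_u\rangle$. Then $\langle q_u^2\rangle/\langle q_u^3\rangle=1+O(\epsilon_u)$, and
$$\langle q_u^2f\rangle=\langle f\rangle-\left(1+\tfrac1{2m}\right)f(0)\epsilon_u+o(\epsilon_u),\qquad
\chi(u)=\tfrac1{12m}\left(1-\tfrac1{4m^2}\right)\epsilon_u+o(\epsilon_u).$$
Hence $U_f(u)+\beta^T\Sigma\beta\,\chi(u)$ equals
$$\langle f\rangle-\frac{2m+1}{2m}\,\epsilon_u\left[f(0)-\frac{4m}{2m+1}\langle f\rangle-\frac{2m-1}{24m^2}\beta^T\Sigma\beta+o(1)\right].$$

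Taking $\beta=0$ in this expansion proves the sufficient condition in (a). Under (4), the continuous limit of $V_0$ is not minimized at zero. So $P(\hat u_0\ge\delta)\to1$ for some $\delta\in(0,1)$. On this event, since $\tau_2\ge\tau_3$,
$$\|\hat\beta_0\|\ge(\|\beta\|-o_p(1))/(1-\delta).$$
This proves (c). $\square$

**PROOF OF THEOREM 4(a).** Let $\Gamma$ be the covariance matrix of $\mathbf e$. Under the prior $\beta\sim N(0,T^2I)$, the posterior is normal with covariance $(Z^T\Gamma^{-1}Z+T^{-2}I)^{-1}$. By Anderson's (1955) inequality, a shift cannot decrease the expected bowl-shaped loss of a centered normal vector. Letting $T\to\infty$, we find
$$\sup_\beta E\,\ell\bigl(n^{1/2}(\tilde\beta-\beta)\bigr)\ge E\,\ell\bigl((n^{-1}Z^T\Gamma^{-1}Z)^{-1/2}\mathbf N\bigr),$$
where $\mathbf N$ is standard normal and independent of $Z$.

Szegő's theorem gives $n^{-1}\operatorname{tr}\Gamma^{-1}\to\langle1/f\rangle$ [see Gray (2006)], and $\|\Gamma^{-1}\|\le1/\min f$. Therefore $n^{-1}Z^T\Gamma^{-1}Z\to\langle1/f\rangle\Sigma$ in probability. Write $q=q_{u_0}$ and take
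$$f=v\langle q\rangle/(q+\varepsilon),$$
a stationary approximation to the spline prior of Wahba (1978) with its white noise added. Then $U_f(u_0)\le v$, and $\langle1/f\rangle\to1/v$ as $\varepsilon\to0$. This proves the lower bound.

For any $f\in\mathcal C(u_0,v)$, Theorem 1 and Lemma 4 give $n^{1/2}(\hat\beta-\beta)\to N(0,v_f\Sigma^{-1})$ with $v_f\le v$. Whenever the inverses exist, $\hat\beta-\beta$ does not depend on $\beta$. Since $\ell$ is nondecreasing along rays from zero, $\hat\beta$ attains the bound. $\square$

**PROOF OF THEOREM 4(b).** Again write $q=q_{u_0}$, and let $\theta=\langle q^2\rangle/\langle q\rangle\in(0,1)$. For $u>0$, the Cauchy–Schwarz inequality gives
$$[\kappa+u_0(1-\kappa)]^2\le[\kappa+u(1-\kappa)]\,[\kappa+(1-\kappa)u_0^2/u].$$
It follows that $q_u\le q^2+q(1-q)u_0/u$, and so
$$\langle q_u\rangle\le\langle q\rangle\,[\theta+(1-\theta)u_0/u].$$
By strict convexity of the square, the function
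$$U^\circ(u)=v\,\frac{\langle q\rangle^2[\theta+(1-\theta)(u_0/u)^2]}{\langle q_u\rangle^2}$$
has minimum $v$ on $(0,1]$, attained only at $u_0$.

Choose positive continuous $f_k$ such that $q^2f_k\,d\omega/(\pi v\langle q\rangle^2)$ is a probability measure, converging weakly to mass $1-\theta$ at 0 and mass $\theta$ at $\pi$. To do so, approximate this two-point law by continuous densities that vanish near zero, divide by $q^2$, add $1/k$ and normalize. Then $U_{f_k}(u_0)=v$.

For each $\delta>0$, the ratio $q_u/q$ extends continuously to $(u,\omega)\in[\delta,1]\times[0,\pi]$. It equals $u_0/u$ at $\omega=0$ and 1 at $\omega=\pi$. Hence $U_{f_k}\to U^\circ$ uniformly on $[\delta,1]$. For $u\le\delta$ we have $U_{f_k}(u)\ge\langle q_\delta^2f_k\rangle$, whose limit exceeds $2v$ if $\delta$ is small.

Consequently $v_{f_k}\to v$, and all minimizers of $U_{f_k}$ tend to $u_0$. Uniformly over these minimizers,
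$$\frac{\langle q_u\rangle^2}{\langle q_u^2\rangle^2}\cdot\frac{\langle q_u^4f_k\rangle}{\langle q_u^2f_k\rangle}\longrightarrow\theta^{-2}\cdot\theta=\theta^{-1}.$$
Fix a large $k$ and let $n\to\infty$. By Lemma 4, $u^*$ approaches the set of minimizers of $U_{f_k}$, and $\rho_n$ differs by $o_p(1)$ from the left side evaluated at $u^*$. $\square$

**PROOF OF THEOREM 4(c).** Put $x=\tan^2(\omega/2)$. By (5),
$$s:=\log\frac{\kappa}{1-\kappa}=\log\frac{x^2}{3+4x}.$$
For uniform $\omega$, the density $\psi(s)$ of $s$ is proportional to $x^{1/2}(3+4x)/[(1+x)(3+2x)]$. Differentiation gives
$$\frac{d\log\psi}{ds}=\frac14-\frac14\left[\frac{9+21x}{14x^2+12x^3}+\frac{16+4x}{14+12x}\right]^{-1}.$$
Both fractions in brackets decrease in $x$, and $s$ increases in $x$. Thus $\psi$ is log-concave.

Let $H(y)=e^y/(1+e^y)$, so that $q_u=H(s-\log u)$. The ratio $\langle q_u^2\rangle/\langle q_u\rangle$ is the mean of the increasing function $H$ under the density proportional to $H(y)\psi(y+\log u)$. By log-concavity, these densities have monotone likelihood ratio in $-\log u$. The ratio is therefore smallest at $u=1$.

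Finally, $\langle(2+\cos\omega)^{-1}\rangle=3^{-1/2}$ and $\langle(2+\cos\omega)^{-2}\rangle=2\cdot3^{-3/2}$. Hence
$$\langle\kappa\rangle=\frac{3\sqrt3-4}{4},\qquad \langle\kappa^2\rangle=\frac{69-36\sqrt3}{32},$$
and their quotient is $\rho^*$. $\square$

## 7. Proof of Theorem 5

We construct $\mathbf w$ so that $U_n$ has two minima, at $u=0$ and $u=1$, which agree to order $1/n$. The covariate then decides between them.

For $\kappa>0$ put $B(u,\kappa)=q_u(\kappa)/\tau_1(u)$. By (8),
$$u\,\partial_u\log B=\tau_1(B-\phi).$$
At a zero of $B-\phi$ in $(0,1]$, its derivative is $-\phi'<0$. So $B-\phi$ has at most one such zero, at which it passes from positive to negative. The same holds for the limits $\bar B$ and $\bar\phi$, obtained by replacing $\tau_l$ with $\langle q_u^l\rangle$.

For $\bar\kappa=\langle\kappa\rangle$ we have $\bar B(0,\bar\kappa)=\bar B(1,\bar\kappa)=1$. Thus $\bar B(\cdot,\bar\kappa)$ rises strictly to a single peak and then falls strictly. Fix $u_a<u_b$ in $(0,1)$ on opposite sides of the peak. For a small fixed $\varepsilon>0$, both functions $\bar B(\cdot,(1\pm\varepsilon)\bar\kappa)$ lie above $\bar\phi$ at $u_a$, below $\bar\phi$ at $u_b$, and above 1 on $[u_a,u_b]$.

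By Lemma 4, $D_1$ has orthonormal eigenvectors $\mathbf v_\pm$ whose eigenvalues $\kappa_\pm$ tend to $(1\pm\varepsilon)\bar\kappa$. Set
$$\mathbf w=n^{1/2}\bigl(\nu_n^{1/2}\mathbf v_-+(1-\nu_n)^{1/2}\mathbf v_+\bigr),$$
so that $U_n(u)=\nu_nB(u,\kappa_-)^2+(1-\nu_n)B(u,\kappa_+)^2$. Let $\phi_1=\bar\phi(1)$. For a constant $t$ to be selected later, choose $\nu_n$ to solve the linear equation

$$n[U_n(0)-U_n(1)]=t+2\phi_1-2. \tag{16}$$

Then $\nu_n\to\nu=1/2+\varepsilon/4$. For large $n$, the function $U_n$ increases on $[0,u_a]$ and decreases on $[u_b,1]$. Its uniform limit has minimum 1, attained only at the two endpoints.

Put $G_l(u)=n^{-1/2}Z^TD_u^l\mathbf w/\tau_1^l$. This is a linear combination, with equicontinuous coefficients, of the independent standard normal variables $Z^T\mathbf v_\pm$. Equations (2), (10) and (11), together with $k_1=\tau_2/\tau_1+o_p(1)$, give uniformly

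$$n(V-U_n)=\phi G_1^2-2G_1G_2+2\phi U_n+o_p(1). \tag{17}$$

Let $\mu_l=\nu(1-\varepsilon)^l+(1-\nu)(1+\varepsilon)^l$. Direct calculation shows that
$$\mu_1=1-\varepsilon^2/2,\qquad \mu_2=1,\qquad \mu_3-\mu_1=2(1-\mu_1^2).$$
The vector $(G_1(0),G_2(0),G_1(1),G_2(1))$ converges in law to $(N_0,N_0,N_1,N_2)$, where the $N_j$ are centered and jointly normal with $EN_jN_k=\mu_{j+k}$.

The minimizers of $V$ on $[0,u_a]$ and $[u_b,1]$ tend to 0 and 1, respectively. By (17) and the monotonicity of $U_n$ on these intervals, the two minimum values are $V(0)+o_p(1/n)$ and $V(1)+o_p(1/n)$. By (16) and (17), $n[V(1)-V(0)]$ converges, jointly with the $G_l$, to $Q-t$, where
$$Q=N_0^2+\phi_1N_1^2-2N_1N_2.$$

The formula for normal fourth moments gives
$$E[(N_1^2-N_0^2)Q]=2(\phi_1-1)(1-\mu_1^2)-4(\mu_3-\mu_1)=2(\phi_1-5)(1-\mu_1^2).$$
This is negative because $\phi_1\le1/\langle\kappa\rangle<4$. In particular, $Q$ is a nonzero quadratic form and has no atoms. By Proposition 1(a), the statistic in the theorem therefore converges to
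$$T_t=N_1\mathbf 1\{Q<t\}+N_0\mathbf 1\{Q>t\}.$$

Now $ET_t^2-1=E[(N_1^2-N_0^2)\mathbf 1\{Q<t\}]$. Since $E(N_1^2-N_0^2)=0$, we may subtract $\mathbf 1\{0<t\}$ from the indicator and apply Fubini's theorem. This gives
$$\int_{\mathbb R}(ET_t^2-1)\,dt=-E[(N_1^2-N_0^2)Q]>0.$$
Select $t$ with $ET_t^2>1$. $\square$

## 8. Proofs of Lemmas 3 and 4

The $m$th divided differences of a function are inner products of its $m$th derivative with B-splines of order $m$. Minimizing the roughness integral subject to these inner products shows that $D_1$ is a positive multiple of $\Delta^TG^{-1}\Delta$. Here $\Delta$ is the divided difference matrix and $G$ is the B-spline Gram matrix. Both have bandwidth at most $m$. Under (B2), the condition number of $G$ is bounded, by the $L_2$ stability of B-splines [DeVore and Lorentz (1993), Chapter 5].

**PROOF OF LEMMA 3.** First let $u\le\delta\le1/2$. The smoothing spline $s$ of a unit vector satisfies
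$$\sum s(t_i)^2\le1,\qquad \int(s^{(m)})^2\le(n\lambda)^{-1}\le C\delta n^{2m-1}.$$
On an interval spanned by $L$ consecutive design points, Taylor's formula puts $s$ within $CL^{m-1/2}\delta^{1/2}$ of a polynomial $P$ of degree less than $m$. By Markov's inequality for polynomials, $|P|$ exceeds half its maximum on a subinterval of fixed relative length. So $\max|P|^2\le CL^{-1}\sum P(t_i)^2$ for large $L$, where the sum is over these $L$ points. Hence
$$\max_i|s(t_i)|\le CL^{-1/2}+CL^{m-1/2}\delta^{1/2}.$$

Choose $L$, and then $\delta$, to make this at most $\varepsilon/2$. Then $\|S_\lambda\mathbf v\|_\infty\le\varepsilon\|\mathbf v\|/2$ for every $\mathbf v$. Since $I-D_u=S_\lambda(I-D_1)$, the matrix $I-D_u^l$ is $S_\lambda$ times a matrix of norm at most 2. This proves the lemma for $u\le\delta$.

Now let $u\ge\delta$. The functions $q_u^l$ have Lipschitz constant at most $2/\delta$ on $[0,1]$. Their Bernstein polynomials of a fixed degree therefore approximate them uniformly to any prescribed accuracy, with bounded coefficients. Truncating the Neumann series for $G^{-1}$ approximates $D_1$ in operator norm by a matrix whose bandwidth depends only on the accuracy.

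Combining the two approximations, $D_u^l$ is within $\varepsilon$ in operator norm of a matrix whose norm and bandwidth are bounded independently of $n$ and $u$. Such a matrix has bounded absolute row sums, and the lemma follows. $\square$

**PROOF OF LEMMA 4.** For equal spacing, scale $\Delta$ to be the $m$th difference matrix and $G$ to be the Gram matrix of cardinal B-splines. Then $\Delta\Delta^T$ and $G$ are banded Toeplitz matrices, with symbols $(2\sin(\omega/2))^{2m}$ and $(2\sin(\omega/2))^{2m}\Xi(\omega)$, respectively. Thus $\Xi(\pi)\Delta\Delta^T\le G$, and the spectrum of $R=\Xi(\pi)\Delta^TG^{-1}\Delta$ lies in $[0,1]$.

Pad $\Delta$ with $m$ zero rows and $G$ with an identity block. Each then differs from the corresponding circulant by a matrix of bounded rank. Hence $R$ differs by bounded rank from the circulant with eigenvalues $\kappa(2\pi j/n)$. Interlacing gives $\|R\|\to1$. So $D_1=R/\|R\|$ is within $o(n^{1/2})$ of that circulant in Frobenius norm.

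Extend $f$ evenly and periodically. The covariance matrix $\Gamma$ has norm at most $\max f$. It is within $o(n^{1/2})$ in Frobenius norm of the circulant with eigenvalues $f(2\pi j/n)$, as is seen by approximating $f$ with trigonometric polynomials. It follows that
$$n^{-1}\operatorname{tr}[F(D_1)\Gamma]\to\langle F(\kappa)f\rangle$$
for polynomials $F$, and hence for all continuous $F$. Taking $f\equiv1$ gives the limit of the empirical distribution.

For $u>0$ take $F=q_u^l$. For $u=0$ use the fact that $I-D_0$ is a projection of rank $m$. In both cases we obtain the limits of $\tau_l(u)$ and of the mean of $n^{-1}\mathbf e^TD_u^l\mathbf e$. The latter variable has variance at most $2(\max f)^2/n$. All these functions are monotone in $u$ and have continuous limits on $[0,1]$, so the convergence is uniform. $\square$
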